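# Inferring abundance from non-ignorable visits: exact identifiability conditions for the zero-inflated Poisson log-normal model

Claude

*Autonomous unpublished manuscript*

## Abstract

Monitoring programs produce site-by-year tables of counts with many zeros and many gaps. Bricout et al. (2026) gave sufficient conditions for a low-rank zero-inflated Poisson log-normal model to be identifiable from such a table, assuming that the gaps are ignorable. We remove this assumption. Their conclusions persist when the visits depend on the latent abundances in an unknown way, provided that the visit probabilities decay subexponentially.

We then give conditions that are necessary and sufficient, at every parameter value, in three regimes of decay. In the subexponential regime, the condition is uniqueness of a matrix completion. In the exponential regime, an arithmetic condition must be added. With Gaussian decay, or with no restriction, the condition is linear. In each regime, a minimum distance estimator is consistent under the corresponding condition. Examples show that the three conditions are distinct.

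## 1 Introduction

**Context.** Observers cannot visit every wetland every year, and they often favor the sites that they know to be rich. The pattern of missing data then carries information on the abundances. This is known as preferential sampling (Diggle et al., 2010). The rule followed by the observers is rarely recorded, so one would like to know which survey patterns identify the ecological parameters when this rule is left unspecified.

**Related works.** Batardière et al. (2024) proved identifiability of the zero-inflated Poisson log-normal (ZI-PLN) model from complete data. Bricout et al. (2026, Propositions 2 and 3) treated ignorable missing data and a latent covariance of rank $q$. They require either that all pairs of years be observed together, or that the observed pairs form a chain of blocks with overlaps of rank $q$, as in Bishop and Yu (2014). Rigidity theory supplies other conditions for unique low-rank completion (Singer and Cucuringu, 2010; Garamvölgyi et al., 2025). These results start from known covariance entries, which preferential sampling may conceal.

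For non-ignorable mechanisms, Miao et al. (2016) study normal outcomes under selection models such as probit and logit, and Chen et al. (2026) use a joint low-rank model for the data and the missingness. Ma et al. (2024) estimate a Gaussian mean when the observation probability is bounded below. Morikawa et al. (2026, Theorem 4) identify a nondegenerate Gaussian distribution from the tails of the complete records. Our Proposition 2 adapts this use of the tails to counts, singular covariances and designs without complete records.

The closest work on unrestricted selection is that of Lei and Ross (2023). They give a sufficient overlap condition in a linear factor model, by recovering a column space from its coordinate projections. This linear problem was also studied by Gortler et al. (2013) and Pimentel-Alarcón et al. (2015), and the sufficiency half of our Theorem 1(iii) uses the same idea. Finally, Liu et al. (2021) constructed random walks on the line that preserve a Gaussian distribution, with steps $\{0,\pm1\}$ or $\{\pm1,2\}$. They also noted a parity obstruction for the steps $\{\pm1\}$. We extend both observations to finite step sets in any dimension.

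**Our contribution.** Proposition 2 yields both identifiability results of Bricout et al. (2026) without ignorability, and it allows the visits to depend on missing counts. Theorem 1 then gives the exact conditions for identifiability under preferential sampling. They change twice, at exponential and at Gaussian decay of the visit probabilities.

The main difficulty is necessity. When the observed subspaces leave some freedom, the Gaussian distribution of the latent vector might still determine the parameters. We find exactly when it does, and otherwise construct two Gaussian models with identical observations. To our knowledge, the criterion for exponential decay and the necessity of the linear criterion within the Gaussian family are new.

**Paper outline.** Section 2 contains the model and the identifiability results. Section 3 deals with estimation and imputation, and Section 4 gives examples. The random walks are constructed in Appendix A.

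## 2 ZI-PLN model and non-ignorable observations

### 2.1 Data and notations

**Partial observations.** Let $Y_{ij}$ be the count at site $i\in[n]$ in year $j\in[p]$, and let $\Omega_{ij}$ indicate a visit. The *pattern* of site $i$ is $O_i=\{j:\Omega_{ij}=1\}$. We observe $O_i$ and $Y_i^O=(Y_{ij})_{j\in O_i}$. Set
$$
\mathcal O=\{(i,j):\mathbb P(\Omega_{ij}=1)>0\},\qquad
\mathcal Q=\{(j,k):\mathbb P(\Omega_{ij}=\Omega_{ik}=1)>0\text{ for some }i\}.
$$

**Covariates.** The fixed covariates $x_{ij}\in\mathbb R^d$ form the rows of a $p\times d$ matrix $X_i$. The matrix $X^O$ stacks the rows indexed by $\mathcal O$.

**Conventions.** We write $\Phi$ for the standard Gaussian measure on $\mathbb R^q$, $\varphi$ for its density, and $S\nu$ for the image of a measure $\nu$ under a map $S$. For a matrix $C$, $C_j^\top$ is its $j$-th row, $C_J$ consists of the rows in $J$, and $C_J^+$ is the pseudo-inverse of $C_J$.

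### 2.2 The model and the visiting mechanism

**Model 1** (ZI-PLN-PCA; Bricout et al., 2026). *The variables $W_i\sim\Phi$ and $U_{ij}\sim\mathcal B(\pi_{ij})$ are independent, with $\operatorname{logit}\pi_{ij}=x_{ij}^\top\gamma$. Given these variables, the counts are independent and*
$$
Y_{ij}\sim\mathcal P(U_{ij}e^{L_{ij}}),\qquad L_i=\mu_i+CW_i,\qquad \mu_i=X_i\beta .
$$
*The parameter is $\theta=(\beta,\gamma,\Sigma)$, where $\Sigma=CC^\top$.*

The true $p\times q$ matrix $C$ has rank $q\ge1$. Primes refer to a competing model, in which $C'$ may be any $p\times q$ matrix.

**Preferential visits.** Fix a family $\mathcal H$ of nonempty patterns whose union is $[p]$. A mechanism $g$ is *preferential* if the sites remain independent and
$$
\mathbb P(O_i=J\mid W_i,U_i,Y_i)=g_{iJ}(W_i),\qquad \sum_{J\in\mathcal H}g_{iJ}=1,\qquad \int g_{iJ}\,d\Phi>0\quad(J\in\mathcal H).
$$
In this case $\mathcal Q=\bigcup_{J\in\mathcal H}J\times J$. The functions $g_{iJ}$ are unknown, and their *decay* is
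$$
\rho_g(r)=\sup\{-\log g_{iJ}(w):\ \|w\|\le r,\ i\in[n],\ J\in\mathcal H\}\in[0,\infty].
$$
Mechanisms bounded away from zero, including the ignorable ones, have bounded decay. Logit mechanisms that are linear in $w$ have decay $O(r)$, and their probit analogues have decay $O(r^2)$.

We first describe what the counts reveal about the latent layer. The argument is the classical one for Poisson mixtures (Teicher, 1967).

**Proposition 1.** *Two preferential models $(\theta,g)$ and $(\theta',g')$ give the same distribution to $(O_i,Y_i^O)$ if and only if $X_i\gamma=X_i\gamma'$ and*
$$
(w\mapsto\mu_{iJ}+C_Jw)(g_{iJ}\Phi)=(w\mapsto\mu'_{iJ}+C'_Jw)(g'_{iJ}\Phi)\qquad(J\in\mathcal H).\tag{1}
$$
*In that case,*
$$
\mu_{iJ}+\operatorname{col}(C_J)=\mu'_{iJ}+\operatorname{col}(C'_J)\qquad(J\in\mathcal H).\tag{2}
$$

*Proof.* Equation (1) says that $(O_i,L_{i,O_i})$ has the same distribution in both models. Given this pair, the distribution of $Y_i^O$ depends only on the $\pi_{ij}$. This proves sufficiency.

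Conversely, put $\Lambda_j=U_{ij}e^{L_{ij}}$. For $s\in(0,1)^J$,
$$
\mathbb E\Big[\mathbf 1_{O_i=J}\prod_{j\in J}(1-s_j)^{Y_{ij}}\Big]=\mathbb E\big[\mathbf 1_{O_i=J}\,e^{-s^\top\Lambda_J}\big].
$$
The right side is a Laplace transform, analytic on $(0,\infty)^J$. The observations therefore determine the distribution of $\Lambda_J$ on $\{O_i=J\}$. Since $U_i$ is independent of $(O_i,W_i)$, we have $\pi_{ij}=\mathbb P(\Lambda_j>0\mid O_i=J)$. Restricting to $(0,\infty)^J$, dividing by $\prod_{j\in J}\pi_{ij}$ and passing to logarithmic coordinates gives (1).

The nonzero measure in (1) is absolutely continuous with respect to Lebesgue measure on each of the two affine spaces in (2). It is carried by their intersection. If the spaces differed, this intersection would be null in at least one of them. ∎

### 2.3 Identifiability from partial observations

We call $\theta$ *identifiable within a class of mechanisms* if, for all $g,g'$ in the class and all $\theta'$, equality of the distributions of $(\Omega,Y^O)$ under $(\theta,g)$ and $(\theta',g')$ implies $\theta'=\theta$.

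A family $(a_J)_{J\in\mathcal H}$ in $\mathbb R^q$ is *compatible* if
$$
C_j^\top a_J=C_j^\top a_K\qquad\text{whenever }j\in J\cap K .
$$
Equivalently, some $z\in\mathbb R^p$ satisfies $z_J=C_Ja_J$ for all $J$. Adding one vector to all the $a_J$ preserves compatibility.

An *integer affine combination* of the family is a point $\sum_Jn_Ja_J$ with $n_J\in\mathbb Z$ and $\sum_Jn_J=1$. The family is *hollow* if no such point lies in the relative interior of its convex hull. The vertices of a triangle, for example, are hollow.

Consider the following conditions.

- **[B1]** No other positive semidefinite matrix of rank at most $q$ agrees with $\Sigma$ on $\mathcal Q$.
- **[B2]** Every $C_J$, $J\in\mathcal H$, has rank $q$, and every non-constant compatible family is hollow.
- **[B3]** Every compatible family is constant.

**Theorem 1** (Identifiability without ignorability). *Assume that*

- ***[X1]*** *$X^O$ has full column rank;*
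- ***[X2]*** *the covariates include year effects: for each $z\in\mathbb R^p$, some $\delta$ satisfies $X_i\delta=z$ for all $i$.*

*Among preferential mechanisms on $\mathcal H$, the following statements hold.*

*(i) $\theta$ is identifiable within the class $\rho_g=o(r)$ if and only if [B1] holds.*

*(ii) $\theta$ is identifiable within the class $\rho_g=O(r)$ if and only if [B1] and [B2] hold. The same is true for the class $\rho_g=o(r^2)$.*

*(iii) $\theta$ is identifiable within the class $\rho_g=O(r^2)$ if and only if [B3] holds. The same is true for the class of all preferential mechanisms.*

No genericity is required of $\Sigma$. Assumption [X2] is used only for the necessity of [B2].

In the notation of Bricout et al. (2026), [X1] is [A2]. Their [A1] states that $\mathcal Q=[p]^2$, and their [A3] that every year is visited. Their [A4] states that $\mathcal Q=\bigcup_\ell\mathcal J_\ell^2$, where $\Sigma$ has rank $q$ on the overlap of each $\mathcal J_\ell$, $\ell\ge2$, with the preceding blocks. Both [A1] and [A3]–[A4] imply [B1], the latter by Bishop and Yu (2014, Theorem 2). When the blocks $\mathcal J_\ell$ are the patterns themselves, induction on $\ell$ shows that [A4] implies [B3].

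#### Subexponential decay

Part (i) follows from a more general result. Here the distribution of $\Omega$ given $(W,U,Y)$ need not be preferential, and the possible patterns may differ between sites.

**Proposition 2.** *Consider two versions of Model 1, each with its own mechanism, that give the same distribution to $(\Omega,Y^O)$. Assume that both satisfy*

- ***[T]*** *there are $y_0$ and a nondecreasing function $\rho:[0,\infty)\to[0,\infty)$ such that, whenever $|F|\in\{1,2\}$ and $\mathbb P(F\subseteq O_i)>0$,*
$$
\mathbb P(F\subseteq O_i\mid W_i,Y_{iF})\ge e^{-\rho(\|W_i\|)}\quad\text{on }\{\min_{j\in F}Y_{ij}\ge y_0\}.
$$

*(a) If $\rho=o(r^2)$, then $\Sigma'=\Sigma$ on $\mathcal Q$.*

*(b) If $\rho=o(r)$, then $X^O\beta'=X^O\beta$.*

*(c) If $\Omega_{ij}$ and $Y_{ij}$ are independent given $W_i$, for all $i,j$ and in both models, then $X^O\gamma'=X^O\gamma$.*

Condition [T] constrains the visits only where the counts are large. Deterministic and ignorable designs satisfy all the hypotheses with a constant $\rho$. Propositions 2 and 3 of Bricout et al. (2026) are therefore special cases, through the implications noted above.

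*Proof.* Let $(y)_m=y(y-1)\cdots(y-m+1)$. For $i,F$ as in [T], put $v=\sum_{j\in F}C_j$ and $\mu=\sum_{j\in F}\mu_{ij}$. The moment
$$
A_m=\mathbb E\prod_{j\in F}\Omega_{ij}(Y_{ij})_m
$$
is determined by the observations. We have
$$
\mathbb E\Big[\prod_{j\in F}(Y_{ij})_m\,\Big|\,W_i\Big]=\Big(\prod_{j\in F}\pi_{ij}\Big)e^{m\mu+mv^\top W_i}.
$$
Since $(y)_m=0$ for $y<m$, condition [T] and a Gaussian change of variable give, for $m\ge y_0$,
$$
1\ \ge\ \frac{A_m}{\big(\prod_{j\in F}\pi_{ij}\big)e^{m\mu+m^2\|v\|^2/2}}\ \ge\ \mathbb E\,e^{-\rho(\|W_i+mv\|)}\ \ge\ \mathbb P(\|W_i\|\le1)\,e^{-\rho(m\|v\|+1)} .
$$
Hence
$$
\log A_m=\tfrac12m^2\|v\|^2+m\mu+O\big(1+\rho(m\|v\|+1)\big).
$$
If $\rho=o(r^2)$, this determines $\|v\|^2$, which equals $\sigma_{jj}$ or $\sigma_{jj}+2\sigma_{jk}+\sigma_{kk}$. If $\rho=o(r)$, it also determines $\mu$. This proves (a) and (b).

For (c), conditional independence gives, for $0<s<1$,
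$$
\mathbb E[\Omega_{ij}(1-s)^{Y_{ij}}]=\mathbb E\big[\Omega_{ij}\big(1-\pi_{ij}+\pi_{ij}\exp(-se^{L_{ij}})\big)\big].
$$
The right side is analytic on $s>0$ and tends to $(1-\pi_{ij})\mathbb P(\Omega_{ij}=1)$ as $s\to\infty$. This determines $\pi_{ij}$ on $\mathcal O$. ∎

*Proof of Theorem 1(i).* A preferential mechanism with finite decay satisfies [T] with $\rho=\rho_g$, as well as the hypothesis of (c). Sufficiency follows from Proposition 2, [B1] and [X1].

If [B1] fails, take another completion $\Sigma'$, keep $\beta$ and $\gamma$, and set $g_{iJ}=g'_{iJ}=1/|\mathcal H|$. The Gaussian marginals agree on every pattern, so (1) holds. ∎

#### Exponential decay

To build counterexamples, we keep $\gamma'=\gamma$ and choose two decompositions $\Phi=\sum_J\nu_J=\sum_J\nu'_J$ into nonzero positive measures. They define the mechanisms $g_{iJ}=d\nu_J/d\Phi$ and $g'_{iJ}=d\nu'_J/d\Phi$ at all sites. Equation (1) holds for a pattern $J$ as soon as some map $S_J$ satisfies
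$$
\mu'_{iJ}+C'_Jw=\mu_{iJ}+C_JS_J(w)\ \text{ for all }i,w,\qquad \nu_J=S_J\nu'_J.\tag{3}
$$

**Lemma 1.** *Suppose that $\operatorname{rank}C_{J_0}<q$ for some $J_0\in\mathcal H$. Then $\theta$ is not identifiable within the class $O(r^2)$. Under [X2], it is not identifiable within the class $O(r)$.*

*Proof.* Take a unit vector $v$ with $C_{J_0}v=0$, and note that $Cv\ne0$. Let $S(w)=w+vv^\top w$ for the first claim and $S(w)=w+v$ for the second. Define the competitor by $\mu'_i+C'w=\mu_i+CS(w)$. In the first case $\Sigma'=\Sigma+3Cvv^\top C^\top$. In the second, $\mu_i'=\mu_i+Cv$, which [X2] allows.

Let $\nu=(\Phi\wedge S^{-1}\Phi)/|\mathcal H|$, where $\wedge$ takes the minimum of the densities. For $J\ne J_0$, set $\nu'_J=\nu$ and $\nu_J=S\nu$, so that (3) holds. Both measures are at most $\Phi/|\mathcal H|$. Give the two remainders to $J_0$. They have the same image under $C_{J_0}$, because $C_{J_0}S(w)=C_{J_0}w$. Thus (1) also holds for $J_0$.

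The remainders are at least $\Phi/|\mathcal H|$. The logarithms of the densities of $S^{\pm1}\Phi$ with respect to $\Phi$ are quadratic in the first case and affine in the second. This gives the stated decays. ∎

When all the $C_J$ have rank $q$, we need a random walk with prescribed steps that preserves $\Phi$.

**Lemma 2.** *Let $(a_J)$ be a finite non-constant family in $\mathbb R^q$. Suppose that $0$ is an integer affine combination of the family and lies in the relative interior of its convex hull. For every small enough $\varepsilon>0$, there are measurable functions $f_J$ and constants $c,M>0$ such that, for all $w$,*
$$
\sum_Jf_J(w)=\sum_Jf_J(w-\varepsilon a_J)=\varphi(w),\qquad f_J(w)\ge c\,e^{-M\|w\|}\varphi(w).
$$

Appendix A contains the proof.

*Proof of Theorem 1(ii).* It suffices to prove sufficiency within $o(r^2)$ and necessity within $O(r)$.

*Sufficiency.* Proposition 2 and [B1] give $\Sigma'=\Sigma$ and $X_i\gamma'=X_i\gamma$. After rotating the latent vector of the competitor, we may take $C'=C$.

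Fix a site $i$ and set $z=\mu_i'-\mu_i$. By (2), $z_J=C_Ja_J$ for a compatible family $(a_J)$. Apply the map
$$
(J,l)\longmapsto C_J^+(l-\mu_{iJ})\tag{4}
$$
to $(O_i,L_{i,O_i})$. As each $C_J$ has rank $q$, the result is $W_i$ in the first model and $W_i'+a_{O_i'}$ in the second. By (1), both $W_i'$ and $W_i'+a_{O_i'}$ have distribution $\Phi$.

Taking expectations gives $\sum_J\mathbb P(O'_i=J)\,a_J=0$. All the weights are positive, so $0$ lies in the relative interior of the convex hull of the family.

Let $D$ be the closure of the additive group generated by the differences $a_J-a_K$, and fix $J_0$. We claim that $a_{J_0}\in D$. Otherwise, since characters separate points from closed subgroups of $\mathbb R^q$, some $\xi$ satisfies $e^{\mathrm i\xi^\top x}=1$ on $D$ and $\omega:=e^{\mathrm i\xi^\top a_{J_0}}\ne1$. Then $e^{\mathrm i\xi^\top a_J}=\omega$ for all $J$, and
$$
e^{-\|\xi\|^2/2}=\mathbb E\,e^{\mathrm i\xi^\top(W_i'+a_{O_i'})}=\omega\,e^{-\|\xi\|^2/2},
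$$
which is impossible.

Thus $0\in a_{J_0}+D$, so $0$ is a limit of integer affine combinations. These lie in the affine hull of the family, so one of them lies in the relative interior of its convex hull. The family is therefore not hollow, and by [B2] it is constant. Its weighted mean is zero, so $z=0$. Assumption [X1] now gives $\theta'=\theta$.

*Necessity.* Part (i) shows that [B1] is necessary, and Lemma 1 shows that every $C_J$ must have rank $q$. Suppose that a non-constant compatible family is not hollow. After translation, it satisfies the hypotheses of Lemma 2. Define $z$ by $z_J=C_Ja_J$. Since the $C_J$ are injective, $z\ne0$.

Using [X2], take $\mu'_i=\mu_i+\varepsilon z$ and $C'=C$. Let $\nu_J'$ and $\nu_J$ have Lebesgue densities $f_J$ and $f_J(\cdot-\varepsilon a_J)$. Then (3) holds with $S_J(w)=w+\varepsilon a_J$. Both mechanisms have decay $O(r)$, and $\beta'\ne\beta$. ∎

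#### Gaussian or unrestricted decay

*Proof of Theorem 1(iii).* We prove sufficiency for all preferential mechanisms and necessity within $O(r^2)$.

*Sufficiency.* Condition [B3] forces every $C_J$ to have rank $q$. Indeed, suppose that $C_{J_0}v=0$ with $v\ne0$. Then $J_0\ne[p]$, so $\mathcal H$ has another member. The family equal to $v$ at $J_0$ and to $0$ elsewhere is compatible and non-constant.

Condition [B3] also implies that any $z$ with $z_J\in\operatorname{col}(C_J)$ for all $J$ belongs to $\operatorname{col}(C)$. By (2), this applies to $\mu'_i-\mu_i$ and to each column of $C'$. Hence $\mu'_i=\mu_i+Ca$ and $C'=CB$ for some $a$ and $B$.

The map (4) returns $W_i$ in the first model and $a+BW'_i$ in the second. Therefore $a=0$ and $BB^\top=I_q$, that is, $\mu'_i=\mu_i$ and $\Sigma'=\Sigma$. Proposition 1 and [X1] give $\theta'=\theta$. This argument allows $C'$ to have any number of columns, so it also identifies $q$.

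*Necessity.* By Lemma 1, we may assume that all the $C_J$ have rank $q$. Let $(a_J)$ be a non-constant compatible family, translated so that $a_{J_0}=0$ for some $J_0$. Define $z$ by $z_J=C_Ja_J$. Then $z\notin\operatorname{col}(C)$, since $z=Ca$ would force $a_J=a$ for all $J$. For $b\ne0$, put
$$
C'=C+zb^\top,\qquad S_J=I_q+a_Jb^\top,\qquad\beta'=\beta .
$$
We have $C'_J=C_JS_J$ and $S_{J_0}=I_q$. Moreover $C'b\notin\operatorname{col}(C)$, so $\Sigma'\ne\Sigma$.

We choose $b$ so that a product of the $S_J$ is the identity. Pick $J_*$ with $a_{J_*}\ne0$, and list the patterns other than $J_0$ as $J_1,\dots,J_\ell$. Listing $J_*$ twice if needed, we may assume that the polynomial
$$
P(t)=\prod_{s=1}^{\ell}\big(1+t\,a_{J_*}^\top a_{J_s}\big)
$$
has odd degree. Take a real $t$ with $P(t)=-1$, and set $b=ta_{J_*}$. This vector is nonzero because $P(0)=1$.

The product $S=S_{J_\ell}\cdots S_{J_1}$ has the form $I_q+ab^\top$, and
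$$
1+b^\top a=\det S=P(t)=-1.
$$
Hence every $S_J$ is invertible, and $S^2=I_q+(2+b^\top a)\,ab^\top=I_q$.

Repeat the list by setting $J_{\ell+s}=J_s$. Let $G_0=\mathcal N(0,\eta I_q)$ and $G_s=S_{J_s}G_{s-1}$ for $1\le s\le2\ell$. Then $G_{2\ell}=G_0$. For small $\eta$, all these nondegenerate Gaussian measures have covariance smaller than $I_q$, and so have bounded densities with respect to $\Phi$. Choose $\varepsilon>0$ such that
$$
G:=\varepsilon\sum_{s=1}^{2\ell}G_s=\varepsilon\sum_{s=1}^{2\ell}G_{s-1}\le\tfrac12\Phi .
$$
Set $\nu_{J_0}=\nu'_{J_0}=\Phi-G$ and, for $J\ne J_0$,
$$
\nu_J'=\varepsilon\sum_{s:\,J_s=J}G_{s-1},\qquad\nu_J=\varepsilon\sum_{s:\,J_s=J}G_s .
$$
Both families sum to $\Phi$, and (3) holds for every $J$. Each of these measures dominates a positive multiple of a nondegenerate Gaussian measure, so both mechanisms have decay $O(r^2)$. ∎

## 3 Inference

### 3.1 Consistent estimation from one table

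Each site is recorded only once and may have its own mechanism. The conditions of Theorem 1 still allow consistent estimation as $n\to\infty$, with $p$, $q$ and $d$ fixed.

**Proposition 3.** *Assume that the $X_i$ lie in a compact set $\mathcal X$, that $\liminf\lambda_{\min}(n^{-1}\sum_iX_i^\top X_i)>0$, and that $(\beta,\gamma,C)$ lies in a known compact set $\Theta$. Let the mechanism be preferential, with $\mathbb P(O_i=J)\ge\eta$ and $g_{iJ}\ge\underline g$ for all $i$ and $J\in\mathcal H$. Here $\eta>0$ and the continuous function $\underline g$ are known. Suppose that one of the following holds:*

*(i) $\underline g(w)=e^{-o(\|w\|)}$ is positive and [B1] holds;*

*(ii) $\underline g(w)=e^{-o(\|w\|^2)}$ is positive and [B1] and [B2] hold;*

*(iii) $\underline g=0$ and [B3] holds.*

*Then $\theta$ has a strongly consistent estimator.*

*Proof.* Let $\mathcal V$ be the set of distributions of $(X,O,W)$ on $\mathcal X\times\mathcal H\times\mathbb R^q$ such that $W\sim\Phi$ is independent of $X$ and
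$$
\mathbb P(O=J\mid X)\ge\eta,\qquad\mathbb P(O=J\mid X,W)\ge\underline g(W)\qquad(J\in\mathcal H).
$$
These constraints are linear and can be tested against bounded continuous functions. The set $\mathcal V$ is also tight, so it is convex and weakly compact.

For $\vartheta\in\Theta$ and $\nu\in\mathcal V$, let $P_{\vartheta,\nu}$ be the resulting distribution of $(X,O,Y^O)$. It is weakly continuous in $(\vartheta,\nu)$, because the conditional probabilities of the counts are bounded and continuous in $(\vartheta,X,W)$. Let $(\widehat\vartheta_n,\widehat\nu_n)$ minimize the bounded-Lipschitz distance between $P_{\vartheta,\nu}$ and the empirical distribution $\widehat P_n$ of the $(X_i,O_i,Y_i^O)$.

Write $\vartheta^*$ for the true value. By convexity, $\mathbb E\widehat P_n=P_{\vartheta^*,\bar\nu_n}$ for some $\bar\nu_n\in\mathcal V$. By the strong law for bounded independent variables, $\widehat P_n-\mathbb E\widehat P_n$ tends to zero almost surely on a countable convergence-determining class of functions.

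On this event, take any subsequence along which $\bar\nu_n\to\nu$ and $(\widehat\vartheta_n,\widehat\nu_n)\to(\vartheta',\nu')$. Then $\widehat P_n\to P_{\vartheta^*,\nu}$, and minimality gives $P_{\vartheta',\nu'}=P_{\vartheta^*,\nu}$.

Conditionally on almost every $X$, we obtain two single-site preferential models in the relevant class, with the same observations. Before [X1] is invoked, the sufficiency proofs of Theorem 1 give $\Sigma'=\Sigma$, $X\beta'=X\beta$ and $X\gamma'=X\gamma$. Since $\int X^\top X\,d\nu$ is positive definite, $\theta'=\theta$. Compactness gives convergence of the whole sequence of estimates of $\theta$. ∎

### 3.2 Imputation

Under the conditions of Theorem 1(ii) or (iii), the distribution of the missing counts given the observations is also identified. Indeed, on $\{O_i=J\}$,
$$
L_i=\mu_i+CC_J^+(L_{iJ}-\mu_{iJ}),
$$
and $CC_J^+$ depends only on $\Sigma$. Proposition 1 therefore determines the distribution of $(O_i,L_i)$, and with it that of $(O_i,Y_i)$. The resulting predictor weights the latent vector by $g_{iJ}$, so it generally differs from the predictor obtained under ignorability.

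## 4 Illustrations

### 4.1 Checking the linear condition

For a given $C$, condition [B3] is a rank computation. For almost every $C$, it can be read from the patterns alone.

**Proposition 4.** *Let $q<p$ and suppose that $|J|\ge q$ for all $J\in\mathcal H$. For almost every $C$, condition [B3] holds if and only if every partition $\mathcal H=\mathcal H_1\sqcup\dots\sqcup\mathcal H_s$ satisfies*
$$
\sum_{t=1}^s\Big(\Big|\bigcup_{J\in\mathcal H_t}J\Big|-q\Big)\ge p-q .\tag{5}
$$

*Proof.* We use Theorem 1.15 of Brakensiek et al. (2023). Let $H$ be a generic $k\times p$ matrix, and let $H_A$ be the span of its columns indexed by $A$. For sets $A_J\subseteq[p]$ of size at most $k$, that theorem states that
$$
\dim\bigcap_JH_{A_J}=\max_{\mathcal H_1\sqcup\dots\sqcup\mathcal H_s=\mathcal H}\Big(\sum_{t=1}^s\Big|\bigcap_{J\in\mathcal H_t}A_J\Big|-(s-1)k\Big).
$$
Take $k=p-q$, $A_J=[p]\setminus J$ and $\ker H=\operatorname{col}(C)$. The dimension depends only on $\ker H$, so the formula holds for almost every $C$. We may also assume that all the $C_J$ have rank $q$.

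Now $z_J\in\operatorname{col}(C_J)$ if and only if $Hz\in H_{A_J}$. The compatible family associated with $z$ is constant if and only if $Hz=0$. Thus [B3] says that the dimension above is zero, which is (5). ∎

### 4.2 The three conditions are distinct

**[B1] without [B2].** Let $p=4$ and $q=2$, and let $\mathcal H$ consist of all six pairs of years. Then $\mathcal Q=[p]^2$, so [B1] holds. Take the rows of $C$ to be $(1,0),(0,1),(1,2),(2,1)$, and take $z=(0,0,6,6)$. The compatible family is
$$
(0,0),\ (0,3),\ (0,6),\ (6,0),\ (3,0),\ (2,2).
$$
Its last point is interior to its convex hull, so [B2] fails. Mechanisms with exponential decay can thus conceal a change in the year effects, although every pattern has rank $q$.

**[B1] and [B2] without [B3].** Delete the fourth year and keep the three remaining pairs. The three differences of a compatible family are orthogonal to $C_1$, $C_2$ and $C_3$ respectively. They either all vanish or form a nondegenerate triangle, so [B2] holds. Any $z\notin\operatorname{col}(C)$ gives such a triangle, so [B3] fails. The model is identifiable within $o(r^2)$ and not within $O(r^2)$.

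**[B3] without [A1] or [A4].** Let $p=12$ and $q=4$. Arrange four blocks of three years in a cycle, and let the patterns be the unions of two adjacent blocks. A group of $t\le3$ patterns contributes at least $3t-1\ge2t$ to (5), and the whole family contributes $8$. Hence [B3] holds for almost every $C$.

Opposite blocks are never observed together, so [A1] fails. Every set $\mathcal J$ with $\mathcal J^2\subseteq\mathcal Q$ lies in one pattern, and distinct patterns share at most three years. No chain with overlaps of rank four can leave its first pattern, so [A4] fails too. This design meets neither condition of Bricout et al. (2026), yet for almost every $C$ it identifies the model under all preferential mechanisms.

### 4.3 North African waterbirds

Bricout et al. (2026) analyze a survey covering 1990–2023, with 61% of the entries missing and every pair of years observed together. They select $q=16$. A site has about 13 visits on average, so some patterns have rank less than $q$.

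If $\mathcal H$ contains the recorded patterns, [B1] holds while [B2] and [B3] fail. All the parameters are therefore identifiable within the class $o(r)$. Within $O(r)$, $\Sigma$ and $\gamma$ remain identifiable by Proposition 2, but the year effects on abundance do not. Within $O(r^2)$, identifiability of $\Sigma$ is lost as well.

## 5 Discussion

Ignorability is not needed for the identifiability results of Bricout et al. (2026). It can be replaced by subexponential decay of the visit probabilities, and the first example of Section 4.2 shows that exponential decay is already too much. Beyond this point, Theorem 1 states exactly what the survey patterns must provide.

The necessity statements concern classes of mechanisms, so a particular mechanism may still identify the model when a condition fails. Conditions [B1] and [B2] are exact, but we have no counting rule for them comparable to (5). Finally, Proposition 3 gives no rate of convergence and does not cover a number of site effects that grows with $n$.

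## References

- Batardière, B., Chiquet, J., Gindraud, F. and Mariadassou, M. (2024). Zero-inflation in the multivariate Poisson lognormal family. arXiv:2405.14711.
- Bishop, W. E. and Yu, B. M. (2014). Deterministic symmetric positive semidefinite matrix completion. *Advances in Neural Information Processing Systems* 27.
- Brakensiek, J., Gopi, S. and Makam, V. (2023). Generic Reed–Solomon codes achieve list-decoding capacity. *STOC*; arXiv:2206.05256.
- Bricout, B., Dami, L., Defos du Rau, P., Donnet, S., Galewski, T. and Robin, S. (2026). Inferring the presence and abundance of rare waterbirds species from scarce data. arXiv:2602.10673.
- Chen, X., Niu, X., Xu, G. and Zhu, J. (2026). Noisy matrix completion under informative missingness. arXiv:2610.04859.
- de Boor, C., Höllig, K. and Riemenschneider, S. (1993). *Box Splines*. Springer.
- Diggle, P. J., Menezes, R. and Su, T. (2010). Geostatistical inference under preferential sampling. *J. R. Stat. Soc. C* 59.
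- Garamvölgyi, D., Jackson, B., Jordán, T. and Villányi, S. (2025). Sufficient conditions for bipartite rigidity, symmetric completability and hyperconnectivity of graphs. arXiv:2511.00298.
- Gortler, S. J., Gotsman, C., Liu, L. and Thurston, D. P. (2013). On affine rigidity. *J. Comput. Geom.* 4.
- Lei, L. and Ross, B. (2023, revised 2026). Estimating counterfactual matrix means with short panel data. arXiv:2312.07520.
- Liu, Y. P., Sah, A. and Sawhney, M. (2021). A Gaussian fixed point random walk. arXiv:2104.07009.
- Ma, T., Verchand, K. A., Berrett, T. B., Wang, T. and Samworth, R. J. (2024). Estimation beyond missing (completely) at random. arXiv:2410.10704.
- Miao, W., Ding, P. and Geng, Z. (2016). Identifiability of normal and normal mixture models with nonignorable missing data. *J. Amer. Statist. Assoc.* 111.
- Morikawa, K., Kano, Y. and Sugasawa, S. (2026). On ignorability beyond missing at random: completion-invariant missingness for nonmonotone missing data. arXiv:2611.16278.
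- Pimentel-Alarcón, D., Boston, N. and Nowak, R. (2015). Deterministic conditions for subspace identifiability from incomplete sampling. *IEEE ISIT*.
- Singer, A. and Cucuringu, M. (2010). Uniqueness of low-rank matrix completion by rigidity theory. *SIAM J. Matrix Anal. Appl.* 31.
- Teicher, H. (1967). Identifiability of mixtures of product measures. *Ann. Math. Statist.* 38.

## Appendix A. Random walks preserving the Gaussian distribution

*Proof of Lemma 2.* We may assume that the $a_J$ span $\mathbb R^q$, since a solution on their span can be multiplied by the Gaussian density on its orthogonal complement. Then $0$ is interior to their convex hull.

Put $h=\varepsilon^2\le1$ and $\phi(w)=e^{-h\|w\|^2/2}$. After rescaling, it suffices to solve
$$
\sum_Jf_J=\sum_Jf_J(\cdot-a_J)=\phi,\qquad f_J(w)\ge c\,e^{-Mh\|w\|}\phi(w).\tag{6}
$$
Below, $c$ and $M$ are positive constants that depend only on the family and may change from line to line. We first construct a positive approximate solution, then correct it exactly along closed loops.

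**Step 1: an approximate solution.** Choose $\lambda_J>0$ with $\sum_J\lambda_Ja_J=0$. Let $u_J$ be the distribution of $Ta_J$, where $T$ is uniform on $[0,1]$. Define the compactly supported measures
$$
\kappa_J=\lambda_J\mathop{\ast}_{K\ne J}u_K,\qquad\kappa=\sum_J\kappa_J .
$$
Write $\widehat\kappa(\xi)=\int e^{\xi^\top x}\,d\kappa(x)$, and let $\chi(s)=s/(e^s-1)$ with $\chi(0)=1$. Then
$$
\widehat\kappa_J(\xi)=\lambda_J\,\chi(\xi^\top a_J)\prod_K\widehat u_K(\xi).
$$
It follows that
$$
\sum_J(e^{\xi^\top a_J}-1)\,\widehat\kappa_J(\xi)=\Big(\prod_K\widehat u_K(\xi)\Big)\sum_J\lambda_J\,\xi^\top a_J=0,
$$
that is, $\sum_J\delta_{a_J}*\kappa_J=\kappa$. This identity is a form of the differentiation rule for box splines (de Boor et al., 1993).

Set $\psi(w)=\phi(w)/\widehat\kappa(hw)$ and $f^0_J=\kappa_J*\psi$. Then $\sum_Jf_J^0=\sum_Jf_J^0(\cdot-a_J)$. Since $\kappa$ is positive with compact support, $\log\widehat\kappa$ is Lipschitz. Thus, uniformly in $w$,
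$$
f_J^0(w)=\phi(w)\int\frac{e^{hw^\top x-h\|x\|^2/2}}{\widehat\kappa(hw-hx)}\,d\kappa_J(x)
=e^{O(h)}\,\phi(w)\,\frac{\lambda_J\chi(hw^\top a_J)}{\sum_K\lambda_K\chi(hw^\top a_K)} .
$$
The error $\Delta=\phi-\sum_Jf_J^0$ therefore satisfies $|\Delta|\le Mh\phi$.

The function $\chi(s)$ lies between two positive multiples of $(1+|s|)\min(1,e^{-s})$. Also, $\phi(w+a_J)\le\phi(w)e^{-hw^\top a_J}$. Hence
$$
f_J^0(w)\ \ge\ c\,\frac{1+h|w^\top a_J|}{1+h\|w\|}\,\min\{\phi(w),\phi(w+a_J)\}.\tag{7}
$$

**Step 2: loops pointing inwards.** A *loop* is a sequence $y_0=0,y_1,\dots,y_\ell=0$, with $\ell$ odd, together with labels $J_s$ such that
$$
y_s-y_{s-1}=(-1)^{s-1}a_{J_s}.
$$
A loop exists. Indeed, write $0=\sum_Jn_Ja_J$ with integers satisfying $\sum_Jn_J=1$. Use each $a_J$ exactly $|n_J|$ times, at odd positions if $n_J>0$ and at even positions if $n_J<0$.

Given a unit vector $u$, choose members $a^-,a^+$ of the family with $u^\top a^-<0<u^\top a^+$. Before the loop, insert $N\ge1$ copies of the pair of increments $(a^-,-a^+)$. After it, insert $N$ copies of $(-a^-,a^+)$. The result is again a loop.

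Along the new loop, $u^\top y_s$ decreases strictly from $0$ in the first part and increases strictly to $0$ in the last part. For large $N$, it is also negative throughout the middle part. These strict inequalities persist for directions near $u$. By compactness of the sphere, $\mathbb R^q$ has a finite Borel partition into sets $\Gamma$, each with its own loop, such that
$$
w^\top y_s\le-c_0\|w\|\qquad(w\in\Gamma,\ 0<s<\ell)\tag{8}
$$
for some $c_0>0$. These choices do not depend on $h$.

**Step 3: the exact correction.** For step $s$ of a loop, let $t_s$ be the one of $y_{s-1},y_s$ whose index is even. The other endpoint is $t_s+a_{J_s}$. Define
$$
f_J=f_J^0+\sum_\Gamma\ \sum_{s:\,J_s=J}(-1)^{s-1}(\Delta\mathbf 1_\Gamma)(\cdot-t_s),
$$
where the inner sum uses the loop attached to $\Gamma$. Consecutive terms cancel in each of the sums
$$
\sum_s(-1)^{s-1}\delta_{t_s}=\delta_{y_0}=\delta_0,\qquad\sum_s(-1)^{s-1}\delta_{t_s+a_{J_s}}=\delta_{y_\ell}=\delta_0 .
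$$
The correction thus adds exactly $\Delta$ to both sums in (6), which proves the equalities there.

It remains to prove the lower bound. The term indexed by $(\Gamma,s)$ vanishes except at points $x=w+t_s$ with $w\in\Gamma$, where its absolute value is at most $Mh\phi(w)$. We claim that
$$
f^0_{J_s}(x)\ge c\,\phi(w).\tag{9}
$$
The points $x$ and $x+a_{J_s}$ are $w+y_{s-1}$ and $w+y_s$ in some order. By (8),
$$
\phi(w+y_k)\ge c\,e^{c_0h\|w\|}\phi(w)\qquad(0<k<\ell).
$$

- If $1<s<\ell$, both endpoints satisfy this bound. The exponential factor absorbs the denominator in (7), which gives (9).
- If $s=1$ or $s=\ell$, the minimum in (7) is at least $c\,\phi(w)$. Here $a_{J_s}$ equals $y_1$ or $-y_{\ell-1}$, so (8) gives $|w^\top a_{J_s}|\ge c_0\|w\|$. Since $x-w$ is bounded, the fraction in (7) at $x$ is bounded below, which again gives (9).

There are finitely many correction terms, so $|f_J-f_J^0|\le Mhf_J^0$. For small $h$ we obtain $f_J\ge f_J^0/2$, and (7) yields the lower bound in (6). ∎
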